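# Solving DC Programs in Time Nearly Linear in the Smallest Certificate of Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard global methods for minimizing a difference $g-h$ of convex functions end with a certificate: a collection of cells, on each of which an affine function separates $g$ from a shift of $h$. Let $T(\epsilon)$ be the least number of simplices in such a certificate for a given instance. In every fixed dimension $n$, we give an algorithm that computes an $\epsilon$-solution with $O(T(\epsilon)\log^{n+2}(1/\epsilon))$ oracle calls and arithmetic operations. The components are arbitrary convex functions, accessed through values and subgradients. Thus, on every instance, the algorithm is within a polylogarithmic factor of the best branch-and-bound subdivision and of the best polyhedral underestimator, measured by its number of flags. For $n\le2$, it is within such a factor of every oracle algorithm. For $n\ge4$, we prove that no algorithm has this property when only calls to $g$ are counted: finding a certificate can take polynomially more cuts than the certificate contains, with an exponent that grows with $n$.

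**Keywords:** DC programming · Global optimization · Instance optimality · Polyhedral approximation · Branch-and-bound

**Mathematics Subject Classification:** 90C26 · 90C60 · 52B55

## 1 Introduction

We study the global solution of the difference of convex (DC) programming problem

$$\min_{x\in X} f(x),\qquad f=g-h, \tag{P}$$

where $X\subseteq\mathbb R^n$ is a box and $g,h:\mathbb R^n\to\mathbb R$ are convex. The dimension is fixed, and no smoothness is assumed.

Two families of global methods are classical; see [13]. Branch-and-bound methods subdivide $X$ and overestimate $h$ on each cell. Outer approximation methods replace $g$ by a polyhedral underestimator and search the vertices of its epigraph, as in the exact method of Löhne and Wagner [14]. Pirani and Ulus [19] gave three finite algorithms of the second kind. Two of them approximate $g$ on all of $X$. The third refines the underestimator only at minimizers of the current model, and it was often much faster in their experiments. For smooth components, Pirani [18] bounded its number of iterations by $O(\epsilon^{-d/2})$, where $d$ is the dimension spanned by the ranges of the Hessians of $g$. This bound excludes the cost of the global subproblems.

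These results raise the question of how much refinement a given instance needs, and whether an algorithm can get by with that amount. For Lipschitz optimization, the corresponding question was settled by Hansen, Jaumard and Lu [11] in one dimension and by Bachoc, Cesari and Gerchinovitz [4] in general. Their bounds, like the analyses of the cluster problem [7] and of optimistic search [16], measure near-optimal sets in one fixed norm. For a DC program, the appropriate cells change in size, shape and orientation from point to point, and the algorithm has to discover them.

Our main result, Theorem 3.8, answers the question up to logarithmic factors. Let $T(\epsilon)$ be the least number of simplices that certify $\epsilon$-optimality (Definition 2.3), and let $L$ bound the subgradients. Algorithm 1 solves (P) with

$$O\big(T(\epsilon)\,\log^{n+2}(2+L/\epsilon)\big)$$

oracle calls and arithmetic operations, including all subproblems. The benchmark allows arbitrary simplices, chosen with full knowledge of $g$ and $h$. The theorem also determines $T(\epsilon)$, up to logarithmic factors, through covering numbers that depend only on $h$ and the near-optimal sets. In contrast, all three algorithms of [19] can need $\Omega(\epsilon^{-(n-1)/2})$ cuts when $T(\epsilon)$ is bounded.

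We then compare with arbitrary oracle algorithms. Each of them needs at least $N(\epsilon)-1$ calls to $g$, where $N(\epsilon)$ is the least number of cuts that certify $\epsilon$-optimality. Up to logarithmic factors, Algorithm 1 takes time $N(\epsilon)^{\lceil n/2\rceil}$, so it is optimal on every instance for $n\le2$. We prove that no algorithm achieves an exponent below $3/2$ for $n\ge4$, and that the best exponent is $\Omega(\sqrt n)$. So the number of simplices is an attainable benchmark in every dimension, while the number of cuts is not.

Our cells are modelled on Macbeath regions, whose overlap property goes back to Ewald, Larman and Rogers [9]. Hierarchies and near-optimal coverings made of such regions were developed for convex approximation by Arya, da Fonseca and Mount [2, 3] and by Abdelkader and Mount [1]. Lemma 3.7 is an analogue of the bound of Vernicos and Walsh [20, Theorem 17] on Hilbert volume in terms of flags. Pruning by levels follows [4, 16]. The lower bound uses Elekes' grid [8] and the lifting of incidences to halfspaces by squaring, as in [6]. To our knowledge, none of these tools has previously led to an instance-wise guarantee for general DC programs.

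Section 2 fixes the model and defines certificates. Section 3 presents and analyzes the algorithm. Section 4 treats arbitrary oracle algorithms, Section 5 gives examples, and Section 6 lists open questions.

## 2 Preliminaries and problem definition

The norm is Euclidean, and $\mathbb B$ is the closed unit ball. The letters $c,C$ denote positive constants that depend only on $n$ and may change from line to line. An *oracle call* returns the value and one subgradient of a convex function at a point. The affine minorant so obtained is a *tangent*, or *cut*. An *operation* is a comparison or an arithmetic operation on real numbers, including square roots and rounding to an integer or a power of two.

A *flag* of a polyhedron in $\mathbb R^{n+1}$ is a chain of faces of dimensions $0,1,\dots,n$. The polyhedron is *simple* if each vertex lies on exactly $n+1$ facets. In that case each vertex belongs to $(n+1)!$ flags. By the upper bound theorem [15], a polytope in $\mathbb R^{n+1}$ with $k$ facets has at most $Ck^{\lceil n/2\rceil}$ vertices.

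We use the ellipsoid method in the following form.

**Lemma 2.1** ([5, Theorem 2.4]). *Let $Y\subseteq\mathbb R^n$ be a polytope with nonempty interior and at most $4n$ facets. Let $\varphi$ be a convex function whose values on $Y$ differ by at most $V$. A point $x\in Y$ with $\varphi(x)\le\min_Y\varphi+\eta$ can be found with $C\log(2+V/\eta)$ oracle calls and operations.*

To apply the cited theorem, first map a largest simplex spanned by vertices of $Y$ onto a regular simplex. The ratio of the outer and inner radii of $Y$ is then at most $C$.

### 2.1 Problem definition

**Assumption 2.2.** The box $X$ has nonempty interior and is scaled to have diameter one. The oracles for $g$ and $h$ can be called on $X+2\mathbb B$. All subgradients of $g$ and $h$ at points of this set have norm at most a known number $L$.

Let $z^*$ be the optimal value of (P). For $\delta>0$, put
$$X_\delta=\{x\in X\mid f(x)\le z^*+\delta\}.$$
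An *$\epsilon$-solution* is a point of $X_\epsilon$. Throughout, $\lambda=\log_2(2+L/\epsilon)$.

**Definition 2.3.** A polytope $Y\subseteq X$ is *$\epsilon$-certified* if some affine function $\ell$ satisfies
$$h+z^*-\epsilon\le\ell\le g\quad\text{on }Y.$$
The least number of $\epsilon$-certified $n$-simplices whose union is $X$ is denoted by $T(\epsilon)$.

Clearly $T$ is nonincreasing. The next lemma shows that it bounds the size of the objects built by both classical families of methods.

**Lemma 2.4.**

*(a) Suppose that $X$ is covered by $k$ full-dimensional cells, each a box or a simplex intersected with $X$. Suppose that on each cell some concave function $\hat h\ge h$ satisfies $g-\hat h\ge z^*-\epsilon$. Then $T(\epsilon)\le Ck$.*

*(b) Let $\bar g\le g$ be polyhedral convex with $\min_X(\bar g-h)\ge z^*-\epsilon$. Then $T(\epsilon)$ is at most the number of flags of $\operatorname{epi}\bar g\cap(X\times\mathbb R)$. If this polyhedron is simple with $V$ vertices, then $T(\epsilon)\le(n+1)!\,V$.*

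*Proof.* (a) By the separation theorem, an affine function lies between $\hat h+z^*-\epsilon$ and $g$ on each cell. Each cell can be triangulated with at most $C$ simplices.

(b) The lower facets project onto polytopes that cover $X$. Each of these is $\epsilon$-certified by the corresponding affine piece of $\bar g$. Their barycentric subdivisions have one simplex for each flag ending in a lower facet. ∎

Part (a) applies to the leaves of any branch-and-bound tree with such cells and bounds, because a leaf's lower bound is at least the incumbent value minus $\epsilon$. Part (b) applies to the final underestimator of each algorithm in [19].

## 3 An algorithm for solving DC programming problems

The algorithm covers the near-optimal set by parallelepipeds on which $h$ is almost affine. On such a cell, (P) is almost a convex problem. We first describe the cells.

### 3.1 Flat regions and tiles

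For $x,u\in\mathbb R^n$ and $\delta>0$, define
$$\Delta_x(u)=h(x+u)+h(x-u)-2h(x),\qquad M_\delta(x)=\{u\in\mathbb B\mid\Delta_x(u)\le\delta\}.$$
The function $\Delta_x$ is convex and even, and $\Delta_x(0)=0$. Hence $M_\delta(x)$ is a convex body, symmetric about the origin, and $\Delta_x\le\theta\delta$ on $\theta M_\delta(x)$ for $0\le\theta\le1$.

**Lemma 3.1.**

*(a) If $t$ is a tangent of $h$ at $x$, then $0\le(h-t)(x+u)\le\Delta_x(u)$.*

*(b) $\frac12M_\delta(x)\subseteq M_{\delta/2}(x)$.*

*(c) If $x\in X+\mathbb B$, then $\min\{1,\delta/(2L)\}\,\mathbb B\subseteq M_\delta(x)$.*

*(d) If $y\in x+\frac1{16}M_\delta(x)$, then $\frac14M_\delta(x)\subseteq M_\delta(y)\subseteq4M_\delta(x)$.*

*Proof.* Put $r=h-t\ge0$. Then $\Delta_x(u)=r(x+u)+r(x-u)$, which gives (a). Part (b) follows from convexity, and (c) from $\Delta_x(u)\le2L\|u\|$ on $\mathbb B$.

For (d), suppose only that $y\in x+\frac14M_\delta(x)$, and let $u\in\frac14M_\delta(x)$. Both points $y\pm u$ lie in $x+\frac12M_\delta(x)$. By (a),
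$$\Delta_y(u)\le r(y+u)+r(y-u)\le\delta.$$
This proves the first inclusion. Under the hypothesis of (d), it also gives $x\in y+\frac14M_\delta(y)$. Exchanging $x$ and $y$ gives the second inclusion. ∎

Different branches of the algorithm may reach the same part of $X$. To detect this cheaply, we take all cells from a discrete family. Let $\square=[-\frac12,\frac12]^n$. A *shape* is a set $S=A\square$ with $A=D\Gamma$, where

- $D$ is diagonal, and its diagonal entries are integer powers of two;
- $\Gamma$ is an integer lower triangular matrix with unit diagonal.

The *tiles* of shape $S$ are the sets $Az+S$ with $z\in\mathbb Z^n$. They tile $\mathbb R^n$.

**Lemma 3.2.** *Let $M$ be a convex body symmetric about the origin, let $y\in\mathbb R^n$, and let $\gamma\ge1$. Consider the tiles that meet $y+M$ and whose shape $S$ satisfies $\gamma^{-1}M\subseteq S\subseteq\gamma M$. Their number is bounded in terms of $n$ and $\gamma$.*

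*Proof.* Let $A=D\Gamma$ and $A'=D'\Gamma'$ define two such shapes. The entries of $A^{-1}A'$ and of its inverse are at most $\gamma^2$ in absolute value. The diagonal of $A^{-1}A'$ is that of $D^{-1}D'$, so it consists of powers of two in $[\gamma^{-2},\gamma^2]$. Therefore
$$A^{-1}A'=\Gamma^{-1}(D^{-1}D')\Gamma'$$
has entries in $2^{-k}\mathbb Z$, where $k=\lceil2\log_2\gamma\rceil$. For fixed $A$, this leaves boundedly many choices of $A'$. For each shape $S$, at most $(\gamma+2)^n$ tiles meet $y+M\subseteq y+\gamma S$. ∎

**Lemma 3.3.** *There is a constant $\kappa=\kappa(n)$ with the following property. Given $p\in X+\mathbb B$ and $\delta>0$, one can compute a shape $S=\operatorname{Shape}(p,\delta)$ with*
$$256\,S\subseteq M_\delta(p)\subseteq\tfrac{\kappa}{4}\,S$$
*using $C\log(2+L/\delta)$ oracle calls and operations.*

*Proof.* Write $M=M_\delta(p)$. We first round $M$ by the shallow-cut technique of [10]. Maintain an ellipsoid $E\supseteq M$ centered at the origin, starting with $E=\mathbb B$. In coordinates in which $E$ is the unit ball, test the points $e^i/(2\sqrt n)$, $i=1,\dots,n$, for membership in $M$. If all belong to $M$, then $M$ contains their symmetric convex hull. Hence $E/(2n)\subseteq M\subseteq E$, and we stop.

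Otherwise, some tested point $u$ can be separated from $M$. If $u$ lies outside the original unit ball, use that ball. If not, use the subgradient of $\Delta_p$ at $u$ obtained from oracle calls at $p\pm u$. By symmetry, after rotating the current coordinates, $M$ lies in the slab $|v_1|\le1/(2\sqrt n)$. The intersection of this slab with $E$ lies in
$$\Big\{v\ \Big|\ 4v_1^2+(1-1/n)\sum_{i>1}v_i^2\le1\Big\},$$
which we take as the new ellipsoid. Its volume is at most $\sqrt e/2<1$ times that of $E$. By Lemma 3.1(c), the process stops after $C\log(2+L/\delta)$ steps.

Return to the original coordinates. Write $E=B\mathbb B$, with $B$ lower triangular and with positive diagonal. Choose $D$ so that the diagonal of $D^{-1}B$ lies in $[1,2)$. Subtract integer multiples of earlier rows from later rows, working from right to left within each row. This gives a lower triangular matrix $V=\Gamma^{-1}D^{-1}B$ with the same diagonal and all entries in $[0,2)$.

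Both $V$ and $V^{-1}$ have norm at most $C$. Hence $E=D\Gamma V\mathbb B$ lies between $cD\Gamma\square$ and $CD\Gamma\square$. Multiplying $D$ by a fixed power of two completes the construction. ∎

### 3.2 Algorithm 1

Let $J\ge0$ be the least integer with $2^J\epsilon\ge2L$, and put $\delta_j=2^{J-j}\epsilon$ for $0\le j\le J$. Then $J+1\le C\lambda$. At level $j$, the algorithm solves a convex problem on each current tile and discards the tiles whose value is too large. It covers the remaining ones by tiles adapted to the tolerance $\delta_{j+1}$.

**Algorithm 1.** *Input:* oracles for $g$ and $h$, the box $X$, and $L,\epsilon>0$.

1. Let $x^0$ be the center of $X$. Let $\mathcal L_0$ consist of the tiles of shape $\operatorname{Shape}(x^0,\delta_0)$ that meet $\operatorname{int}X$. Set $j=0$.
2. For each $Q\in\mathcal L_j$, obtain a tangent $t_Q$ of $h$ at the center $p_Q$ of $Q$. Using Lemma 2.1, find $x_Q\in Q\cap X$ that minimizes $g-t_Q$ on $Q\cap X$ to within $\delta_j/4$.
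3. Set $U_j=\min_{Q\in\mathcal L_j}f(x_Q)$. If $j=J$, return a point attaining this minimum.
4. Keep the tiles in $\mathcal S_j=\{Q\in\mathcal L_j\mid f(x_Q)\le U_j+\delta_j/2\}$ and discard the others.
5. For each $Q\in\mathcal S_j$, put into $\mathcal L_{j+1}$ the *children* of $Q$. These are the tiles of shape $\operatorname{Shape}(p_Q,\delta_{j+1})$ that meet $\operatorname{int}(Q\cap X)$.
6. Sort $\mathcal L_{j+1}$ and delete repetitions. Increase $j$ and go to step 2.

The children of $Q$ cover $Q\cap X$, and every polytope $Q\cap X$ in step 2 has nonempty interior.

**Lemma 3.4.** *Every tile $Q=p+S\in\mathcal L_j$ satisfies*
$$64\,S\subseteq M_{\delta_j}(p)\subseteq\kappa S. \tag{3.1}$$
*Moreover, $|\mathcal L_0|\le C$, and each tile has at most $C$ children.*

*Proof.* Every tile meets $X$, and its shape lies in $\mathbb B$. So its center lies in $X+\mathbb B$. On this set $M_{\delta_0}=\mathbb B$, by Lemma 3.1(c). This proves the assertions about $\mathcal L_0$.

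Suppose that $Q=p+S$ satisfies (3.1), and put $M'=M_{\delta_{j+1}}(p)$. By Lemma 3.1(b), $S\subseteq M'/32$. A child $p'+S'$ meets $Q$, so
$$p'-p\in S+S'\subseteq\big(\tfrac1{32}+\tfrac1{256}\big)M'\subseteq\tfrac1{16}M'.$$
Lemmas 3.1(d) and 3.3 now give
$$64\,S'\subseteq\tfrac14M'\subseteq M_{\delta_{j+1}}(p')\subseteq4M'\subseteq\kappa S'.$$
Finally, $S\subseteq M'\subseteq\kappa S'$, so there are at most $(\kappa+2)^n$ children. ∎

**Theorem 3.5.** *Algorithm 1 returns an $\epsilon$-solution of (P). Moreover, $x_Q\in X_{\delta_j}$ for every $Q\in\mathcal S_j$.*

*Proof.* Let $Q\in\mathcal L_j$. By (3.1) and Lemma 3.1(a),
$$0\le h-t_Q\le\delta_j/64\quad\text{on }Q. \tag{3.2}$$
Hence
$$f(x_Q)\le(g-t_Q)(x_Q)\le\min_{Q\cap X}f+\delta_j/2.$$
If $Q$ contains a global minimizer, then $f(x_Q)\le z^*+\delta_j/2\le U_j+\delta_j/2$. So $Q$ is kept, and one of its children contains that minimizer. By induction, $U_j\le z^*+\delta_j/2$ at every level. Both assertions follow. ∎

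### 3.3 Complexity

Let $K(\delta)$ be the least number of sets $y+\frac1{16}M_\delta(y)$, with $y\in X$, that cover $X_\delta$. We compare the work of the algorithm with $K$, and then $K$ with $T$.

**Lemma 3.6.** *For $j<J$, we have $|\mathcal S_j|\le CK(\delta_j)$.*

*Proof.* We omit the subscript $\delta_j$. Fix a cover of $X_{\delta_j}$ with $K(\delta_j)$ members. If $Q=p+S\in\mathcal S_j$, then $x_Q$ lies in a member $y+\frac1{16}M(y)$, by Theorem 3.5. It also lies in $p+\frac1{64}M(p)$. Applying Lemma 3.1(d) twice gives
$$\tfrac1{16}M(y)\subseteq M(p)\subseteq16M(y).$$
By (3.1), $M(y)/(16\kappa)\subseteq S\subseteq M(y)$. Lemma 3.2 shows that each member of the cover accounts for at most $C$ distinct tiles. ∎

The next lemma shows that a certified simplex, however large or thin, contains few essentially different near-optimal points.

**Lemma 3.7.** *For every $\delta>0$,*
$$K(\delta)\le C\,T(2\delta)\log^n(2+L/\delta).$$

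*Proof.* Let $\sigma$ be a $2\delta$-certified simplex, with affine function $\ell$. It suffices to cover $\sigma\cap X_\delta$ by $C\log^n(2+L/\delta)$ sets of the required form.

If $y\in\sigma\cap X_\delta$ and $y\pm u\in\sigma$, then
$$h(y+u)+h(y-u)\le2\ell(y)-2z^*+4\delta\le2g(y)-2z^*+4\delta\le2h(y)+6\delta.$$
Since $\|u\|\le1$, it follows that
$$u\in6M_\delta(y). \tag{3.3}$$

Split $\sigma\cap X_\delta$ into $n+1$ parts according to which barycentric coordinate is largest. Fix one part. Number the vertices $v_0,\dots,v_n$ so that the coordinate $\mu_0$ is largest on it, and put $w_i=v_i-v_0$. For $y$ in this part, both points $y\pm\mu_i(y)w_i$ lie in $\sigma$. With $\rho=\min\{1,\delta/(2L)\}$, (3.3) and Lemma 3.1(c) give
$$(\mu_i(y)+\rho)\,w_i\in7M_\delta(y),\qquad i=1,\dots,n.$$

Divide $[\rho,1+\rho]$ into $C\log(2+L/\delta)$ intervals, each with ratio of endpoints at most $1+1/(112n)$. Put two points of the part into the same class if, for every $i\ge1$, their values of $\mu_i+\rho$ lie in the same interval. For $y,y'$ in one class,
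$$|\mu_i(y')-\mu_i(y)|\le\frac{\mu_i(y)+\rho}{112n}.$$
Consequently,
$$y'-y=\sum_{i=1}^n\big(\mu_i(y')-\mu_i(y)\big)w_i\in\tfrac1{16}M_\delta(y).$$
Thus one set covers each class, and there are at most $C\log^n(2+L/\delta)$ classes. ∎

**Theorem 3.8.** *Under Assumption 2.2, Algorithm 1 computes an $\epsilon$-solution of (P) with at most*
$$C\lambda\sum_{j=0}^JK(\delta_j)\ \le\ C\lambda^{n+2}\,T(2\epsilon)\ \le\ C\lambda^{n+2}\,T(\epsilon)$$
*oracle calls and operations. Moreover,*
$$c\,T(\epsilon)\le\sum_{j=0}^JK(\delta_j)\le C\lambda^{n+1}\,T(2\epsilon). \tag{3.4}$$

*Proof.* By Lemmas 3.4 and 3.6, the algorithm generates at most $C\sum_jK(\delta_j)$ tiles, counting repetitions. Each tile requires one application of Lemma 2.1 and at most one of Lemma 3.3, at cost $C\lambda$. Its children can be listed with $C$ operations. A list has length at most $C^{J+1}$, so sorting also costs $C\lambda$ per tile.

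Lemma 3.7 and $T(2\delta_j)\le T(2\epsilon)$ give the upper bound in (3.4). This proves the bound on the work.

For the lower bound in (3.4), observe that the discarded tiles and the tiles of $\mathcal L_J$ cover $X$. If $Q$ is discarded at level $j$, then on $Q\cap X$,
$$g-t_Q\ge f(x_Q)-\delta_j/4>z^*+\delta_j/4.$$
By (3.2), the function $t_Q+z^*+\delta_j/4$ certifies $Q\cap X$. If $Q\in\mathcal L_J$, then (3.2) and $g\ge h+z^*$ show that $t_Q+z^*$ certifies $Q\cap X$. Each of these polytopes can be triangulated with at most $C$ simplices. ∎

Together with Lemma 2.4, the theorem bounds the total work of Algorithm 1 by $C\lambda^{n+2}$ times the number of leaves, or of flags, produced by any of the methods considered there.

**Remark 3.9 (Convex constraints).** Add a constraint $\varphi\le0$, where $\varphi$ is convex and satisfies Assumption 2.2. Suppose that the problem is feasible, with optimal value $z^\varphi$, and that $\epsilon\le L$. Apply Algorithm 1 with
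$$g'=g+(3L/\epsilon)\max\{\varphi,0\}$$
in place of $g$. This changes $\lambda$ by a constant factor. Since $f$ varies by at most $2L$ on $X$, the output satisfies $f\le z^\varphi+\epsilon$ and $\varphi\le\epsilon$.

Now let $\hat h$ be the affine interpolant of $h$ on a simplex in $X$. Suppose that $g-\hat h\ge z^\varphi-\epsilon$ at all points of the simplex with $\varphi\le\epsilon$. At its other points, $\hat h+z^\varphi\le g+3L\le g'$. The simplex is therefore $\epsilon$-certified for $g'-h$, whose minimum is at most $z^\varphi$. So the work is at most $C\lambda^{n+2}$ times the least number of such simplices that cover $X$.

## 4 Comparison with arbitrary oracle algorithms

Call an algorithm *valid* if it returns an $\epsilon$-solution on every instance satisfying Assumption 2.2, whichever subgradients the oracle supplies. It may randomize, know $h$ completely, and perform unlimited computation. We charge it only for calls to $g$.

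Let $N(\epsilon)$ be the least number of affine minorants of $g$ whose maximum is at least $h+z^*-\epsilon$ on $X$.

**Lemma 4.1.** *Take the cuts received by a valid algorithm, together with a cut at its output. Their maximum is at least $h+z^*-\epsilon$ on $X$. In particular, the algorithm makes at least $N(\epsilon)-1$ calls.*

*Proof.* Let $\bar g$ be this maximum and $\bar x$ the output. The pair $(\bar g,h)$ satisfies Assumption 2.2 and is consistent with all answers. Validity on this pair gives
$$\min_X(\bar g-h)\ge\bar g(\bar x)-h(\bar x)-\epsilon=f(\bar x)-\epsilon\ge z^*-\epsilon.\qquad∎$$

**Corollary 4.2.** *Algorithm 1 uses at most $C\lambda^{n+2}N(\epsilon)^{\lceil n/2\rceil}$ oracle calls and operations. For $n\le2$, on every instance, its total work is at most $C\lambda^{n+2}(k+1)$, where $k$ is the number of calls to $g$ made by any valid algorithm.*

*Proof.* Take $N(\epsilon)$ minorants as in the definition, and lower each by a generic amount in $(0,\epsilon)$. Let $\bar g$ be their maximum. Then $\operatorname{epi}\bar g\cap(X\times\mathbb R)$ is simple, since a point on more than $n+1$ of its bounding hyperplanes would impose a nontrivial linear equation on these amounts.

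Truncate this polyhedron from above and apply the upper bound theorem. Lemma 2.4(b) gives $T(2\epsilon)\le CN(\epsilon)^{\lceil n/2\rceil}$. Now use Theorem 3.8 and Lemma 4.1. ∎

The next theorem shows that an exponent greater than one is unavoidable for $n\ge4$.

**Theorem 4.3.** *Let $d\ge0$ be an integer and $n\ge2d^2+7d+4$. There is an $\epsilon>0$ such that, for every valid algorithm and every sufficiently large integer $q$, some instance with $L=q^{12}$ has the following properties.*

*(a) $N(\epsilon)\le Cq^2\ln q$, and another valid algorithm solves the instance with at most $Cq^2\ln^2q$ calls.*

*(b) The given algorithm makes at least $cq^{d+3}/\ln q$ calls in expectation.*

*Consequently, no valid algorithm has a bound $N(\epsilon)^\gamma\lambda^{O(1)}$ with $\gamma<(d+3)/2$.*

*Proof.* Additional variables can be ignored by both components, so assume $n=2d^2+7d+4$. We work on $X=[0,q^3]^n$ with globally $q^8$-Lipschitz functions. Scaling $X$ to diameter one then allows $L=q^{12}$.

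The plan is to hide a small random family of useful cuts, each of which can be detected only in a small region.

*Step 1: a lifted grid.* Put $m=2d+1$ and
$$G=\{1,\dots,q\}^m\times\{1,\dots,q^2\}.$$
Write its points as $s=(a_s,b_s)$. In the variables $(a,b)\in\mathbb R^m\times\mathbb R$, there are exactly $n$ monomials of degree one or two other than $b^2$. Let $x_s\in X$ be the vector of their values at $s$.

Let $P$ be a quadratic polynomial in which $b^2$ has coefficient one. Replacing the monomials in $b^2-P$ by coordinates gives an affine function $[P]$ on $\mathbb R^n$ with
$$[P](x_s)=b_s^2-P(s).$$
The map $P\mapsto[P]$ preserves convex combinations.

Let $\mathcal H$ be the set of hyperplanes $b=\alpha^{\mathsf T}a+\beta$ that meet $G$, with $\alpha\in\{-q,\dots,q\}^m$ and $\beta\in\mathbb Z$. Then $|\mathcal H|\le Cq^{m+2}$, and each member contains at most $q^m$ points of $G$. For $H\in\mathcal H$ and $t\in G$, define
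$$\ell_H=\big[(b-\alpha^{\mathsf T}a-\beta)^2\big],\qquad h_t=\big[(b-b_t)^2+\tfrac{q^2}{3}\|a-a_t\|^2\big].$$
These functions are nonpositive at the origin. Their gradients have norm $O(q^3)$, hence at most $q^4$. The number $b_s^2-\ell_H(x_s)$ is zero if $s\in H$ and is at least one otherwise.

*Step 2: the instance.* A *block* is a subset of $G$ that consists either of $d+2$ affinely independent points or of two points with the same $a$. For a block $I$, let $x_I$ and $y_I$ be the averages of $x_s$ and $b_s^2$ over $s\in I$. Put $\eta=1/((m+2)(d+2))$ and $\epsilon=\eta/2$. Define
$$g_0(x)=\min_\omega\Big\{\sum_I\omega_Iy_I+q^4\Big\|x-\sum_I\omega_Ix_I\Big\|\Big\}-\eta,$$
where $\omega$ ranges over probability vectors on the blocks. This function is convex and $q^4$-Lipschitz.

Let $w(x)=q^8(\frac12-x_1)$ and $g_1=\max\{g_0,w\}$. For large $q$, we have $w(0)\ge g_0(0)$. Also $w(x_s)<0$ for all $s\in G$, so
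$$g_1(x_I)\le y_I-\eta\quad\text{for every block }I. \tag{4.1}$$

Choose $\mathcal R\subseteq\mathcal H$ by including each member independently with probability $\theta=C_0q^{-m}\ln q$, where $C_0$ is a large constant. Set
$$h=\max\Big\{w,\ \max_{t\in G}h_t\Big\},\qquad g=\max\Big\{g_1,\ \max_{H\in\mathcal R}\ell_H\Big\}.$$
The function $h$ does not depend on $\mathcal R$. We have $h(x_s)=b_s^2$ and $f(0)=0$.

*Step 3: a small certificate.* There is a $\zeta=\zeta(m)>0$ with the following property. Every finite $\zeta$-dense subset of $[-1,1]^m$ supports a probability distribution with the same first and second moments as the uniform distribution on the cube.

Indeed, otherwise separation would give, for each $\zeta$, a polynomial of degree at most two that has unit coefficient norm, has mean zero on the cube, and is nonnegative on a $\zeta$-dense set. A limit as $\zeta\to0$ would be a nonzero nonnegative polynomial of mean zero, which is impossible.

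Divide $[-1,1]^m$ into equal subcubes of diameter at most $\zeta$. For each $t\in G$ and each subcube, at least $cq^m$ members of $\mathcal H$ pass through $t$ and have $\alpha/q$ in that subcube. For large $C_0$, a union bound shows that, with probability at least $0.9$, $\mathcal R$ contains such a member for every $t$ and every subcube. By Markov's inequality, $|\mathcal R|\le Cq^2\ln q$ with probability at least $0.9$. Call $\mathcal R$ *good* if both events occur.

Let $\mathcal R$ be good and $t\in G$. Some distribution on the members of $\mathcal R$ through $t$ has $\mathbb E\alpha=0$ and $\mathbb E\alpha\alpha^{\mathsf T}$ equal to $q^2/3$ times the identity. Averaging $\big(b-b_t-\alpha^{\mathsf T}(a-a_t)\big)^2$ expresses $h_t$ as a convex combination of the corresponding $\ell_H$. Therefore
$$h\le\max\Big\{w,\ \max_{H\in\mathcal R}\ell_H\Big\}\le g.$$
It follows that $z^*=0$ and $N(\epsilon)\le|\mathcal R|+1$.

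An algorithm tailored to this $h$ and $\mathcal R$ uses Lemma 2.1 to check that $g\ge\ell-\epsilon$ on $X$ for each of these $|\mathcal R|+1$ affine functions $\ell$. It also checks that $f(0)=0$, and then returns $0$. If $h$ is different or a check fails, it runs Algorithm 1. This algorithm is valid, which proves (a) for every good $\mathcal R$.

*Step 4: one call tests few hyperplanes.* Put
$$\mathcal H(x)=\{H\in\mathcal H\mid\ell_H(x)>g_1(x)\}.$$
We claim that $|\mathcal H(x)|\le(2q+1)^d$.

Let $\omega$ attain the minimum defining $g_0(x)$. For $H\in\mathcal H(x)$, the gradient bound on $\ell_H$ gives
$$\eta>\sum_I\omega_I\big(y_I-\ell_H(x_I)\big)\ge\frac1{d+2}\sum_{I\not\subseteq H}\omega_I.$$
Thus the blocks not contained in $H$ have total weight less than $1/(m+2)$.

Choose at most $m+2$ members of $\mathcal H(x)$ whose vectors $(\alpha,\beta)$ affinely span those of all its members. Some block lies in all the chosen hyperplanes, and hence in every member of $\mathcal H(x)$. This block cannot contain two points with the same $a$. So it consists of $d+2$ points whose $a$-components are affinely independent.

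These points confine $\alpha$ to an affine subspace of dimension $m-d-1=d$, and $\alpha$ determines $\beta$. Such a subspace projects injectively onto some $d$ coordinates. This proves the claim.

The oracle answers a call at $x$ as follows. If $\mathcal R\cap\mathcal H(x)$ is nonempty, it returns the function $\ell_H$ of largest value among these members, with a fixed rule for ties. Otherwise it returns a fixed tangent of $g_1$ at $x$. In both cases the answer is a tangent of $g$, and it depends on $\mathcal R$ only through $\mathcal R\cap\mathcal H(x)$.

*Step 5: many calls are needed.* Say that a cut $\ell$ *serves* $s\in G$ if $\ell(x_s)\ge b_s^2-\epsilon$. If $\mathcal R$ is good, Lemma 4.1 shows that all $q^{m+2}$ points must be served.

A cut $\ell_H$ serves at most $q^m$ points. By (4.1), the set served by a tangent of $g_1$ contains no block. This set therefore has affine dimension at most $d$ and distinct $a$-components, so it has at most $q^d$ points.

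At each call, reveal which members of $\mathcal H(x)$ belong to $\mathcal R$. Conditionally on the past, each member not examined before belongs to $\mathcal R$ with probability $\theta$. The expected number of points served by the first $k$ cuts is thus at most
$$kq^d+k(2q+1)^d\theta q^m\le Ckq^d\ln q.$$

Take $k=\lfloor cq^{d+3}/\ln q\rfloor$ with $c$ small. Since $m+2=2d+3$, the first $k$ cuts serve all of $G$ with probability at most $0.1$. The family $\mathcal R$ is good with probability at least $0.8$. Hence, for some good $\mathcal R$, the algorithm stops with fewer than $k$ calls with probability at most $1/8$. This proves (b).

The final assertion follows because $\lambda=O(\ln q)$. ∎

## 5 Examples

Let $X=[-r,r]^n$ with $r=1/(2\sqrt n)$.

**Example 5.1 (Refinement at model minimizers).** The following instance is in the spirit of Nemirovski's example for Kelley's method [12, Chapter XV]. Let $n\ge2$, $\epsilon\le r/(64n)$, and
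$$g(x)=\max\{0,\|x\|-r/2\},\qquad h(x)=32n\epsilon\|x\|^2.$$
We may take $L=1$. If $x\in X$ and $\|x\|=r/2+t$ with $t\ge0$, then $f(x)\ge-2\epsilon+t/2$. Thus $z^*=-2\epsilon$, and every $\epsilon$-solution has norm at most $r/2+2\epsilon$.

For $\delta\ge\epsilon$, we have $M_\delta(x)\supseteq\mathbb B/(8\sqrt n)$, so $K(\delta)\le C$. Algorithm 1 therefore takes $O(\log^2(1/\epsilon))$ operations. Tangents of $h$ on a fixed grid show that $T(\epsilon)\le C$.

Algorithm 3 of [19] starts with the zero cut and repeatedly adds a cut at a minimizer of $\bar g-h$. Inductively, its model has the form
$$\bar g(x)=\max\{0,\ u_1^{\mathsf T}x-r/2,\ \dots,\ u_k^{\mathsf T}x-r/2\}$$
with unit vectors $u_i$. If $\bar g(x)=t>0$, then multiplying $x$ by $r/(r+2t)$ lowers $\bar g$ by $t$ and lowers $h$ by at most $32n\epsilon t/r<t$. The next iterate is therefore a point of largest norm in the polytope $Z=\{x\in X\mid\bar g(x)=0\}$. Its norm exceeds $r/2$, which continues the induction.

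This iterate is an $\epsilon$-solution only if $Z\subseteq(r/2+2\epsilon)\mathbb B$. The cuts must then remove the entire sphere of radius $r/2+3\epsilon$. Each removes a cap of angular radius $O(\sqrt\epsilon)$, so
$$k\ge c\,\epsilon^{-(n-1)/2}.$$
The other two algorithms of [19] approximate $g$ uniformly to within $\epsilon$. They force the same inclusion and need as many cuts.

**Example 5.2 (Branching on coordinates).** Let $n=2$ and $g=h=(x_1+x_2)^2$. Diagonal strips give $T(\epsilon)=O(\epsilon^{-1/2})$. Both sides of an $\epsilon$-certified axis-parallel box have length $O(\sqrt\epsilon)$, so $\Omega(1/\epsilon)$ such boxes are needed. The shears in the definition of tiles therefore cannot be omitted.

**Example 5.3 (Few curved directions).** Suppose that $g$ or $h$ is twice continuously differentiable, and that the ranges of its Hessians on $X$ span a subspace of dimension $d$. Divide this subspace into cubes of side $O(\sqrt\epsilon)$. On the part of $X$ that projects into one cube, a tangent approximates that component to within $\epsilon$. Hence $T(\epsilon)=O(\epsilon^{-d/2})$, with a constant depending on the Hessian bound.

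Algorithm 1 thus attains the exponent of [18], up to logarithmic factors, for the total work rather than the number of global subproblems. It needs no knowledge of the subspace or of which component has this structure.

## 6 Conclusion

In fixed dimension, finding a global $\epsilon$-solution of a DC program costs only a polylogarithmic factor more than writing down its smallest simplicial certificate. For $n\le2$, this is optimal among all oracle algorithms up to such a factor. For $n\ge4$, the smallest number of cuts cannot be approached in the same way.

Several questions remain. We do not know whether near-linear dependence on $N(\epsilon)$ is possible for $n=3$. For large $n$, the best exponent of $N(\epsilon)$ lies between $c\sqrt n$ and $\lceil n/2\rceil$. One factor $\lambda$ in Theorem 3.8 is necessary already for $h=0$ [17], but we have not shown that its power must grow with $n$. Finally, the constants grow rapidly with the dimension, and the algorithm has not been tested numerically.

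## References

1. A. Abdelkader and D. M. Mount. Economical Delone sets for approximating convex bodies. *Proc. SWAT*, 2018.
2. S. Arya, G. D. da Fonseca and D. M. Mount. Optimal approximate polytope membership. *Proc. SODA*, 2017.
3. S. Arya, G. D. da Fonseca and D. M. Mount. Economical convex coverings and applications. arXiv:2303.08349, 2023.
4. F. Bachoc, T. Cesari and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *NeurIPS*, 2021. arXiv:2102.01977.
5. S. Bubeck. Convex optimization: Algorithms and complexity. *Found. Trends Mach. Learn.* 8, 2015.
6. T. M. Chan and S. Har-Peled. On the number of incidences when avoiding an induced biclique in geometric settings. *Proc. SODA*, 2023.
7. K. Du and R. B. Kearfott. The cluster problem in multivariate global optimization. *J. Global Optim.* 5, 1994.
8. G. Elekes. Sums versus products in number theory, algebra and Erdős geometry. In *Paul Erdős and His Mathematics II*, 2002.
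9. G. Ewald, D. G. Larman and C. A. Rogers. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika* 17, 1970.
10. M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.
11. P. Hansen, B. Jaumard and S.-H. Lu. On the number of iterations of Piyavskii's global optimization algorithm. *Math. Oper. Res.* 16, 1991.
12. J.-B. Hiriart-Urruty and C. Lemaréchal. *Convex Analysis and Minimization Algorithms II.* Springer, 1993.
13. R. Horst and N. V. Thoai. DC programming: Overview. *J. Optim. Theory Appl.* 103, 1999.
14. A. Löhne and A. Wagner. Solving DC programs with a polyhedral component utilizing a multiple objective linear programming solver. *J. Global Optim.* 69, 2017.
15. P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika* 17, 1970.
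16. R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. *NIPS*, 2011.
17. A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
18. F. M. Pirani. DC decompositions and cutting-plane approximation: geometry and complexity. arXiv:2609.28319, 2026.
19. F. M. Pirani and F. Ulus. Algorithms for DC programming via polyhedral approximations of convex functions. arXiv:2309.05487, 2023. Revised version in *J. Global Optim.* 93, 2025.
20. C. Vernicos and C. Walsh. Flag-approximability of convex bodies and volume growth of Hilbert geometries. arXiv:1809.09471, 2018.
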